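# A Short Convergence Proof for Stochastic Steepest Descent in $\ell_p$-Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic $\ell_p$ descent interpolates between SGD and signSGD, but for $p>2$ its step is a biased estimate of the deterministic step. Luo et al. (2025) analyze this bias by cases to obtain an $O(\epsilon^{-4})$ guarantee for non-convex $\ell_p$-smooth objectives. We prove their main theorem in two displayed inequalities, without estimating the bias. The step is paired with the stochastic gradient that produced it, which gives a convex function of that gradient, and Jensen's inequality then recovers the true gradient. The algorithm, assumptions and parameters are unchanged, and the coefficient of the noise term improves from $\frac{2p-1}{p-1}$ to $1$. The proof also avoids a lemma of the original argument that fails for $3<p<\infty$.

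## 1. Introduction

Non-convex guarantees for stochastic first-order methods usually have two parts. Smoothness bounds the inner product of the gradient and the step from above, and the noise model bounds its expectation from below. For SGD, the lower bound is immediate from unbiasedness (Ghadimi & Lan, 2013). For signSGD, Bernstein et al. (2018) obtain it from the probability that a coordinate has the wrong sign.

As the foundation for their optimizer STACEY, Luo et al. (2025) carry the sign-based argument over to $\ell_p$ geometry. Noise now changes the magnitude of each coordinate of the step as well as its sign. The magnitude is a fractional power with unbounded derivative at zero, and controlling it takes up most of their proof. This raises a question: is it necessary to compare the noisy step with the exact step at all?

We show that it is not. The inner product of a stochastic gradient with its own step is known exactly, and the remaining error is at most the size of the noise times the size of the step.

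**Our Contributions:**

- **A short proof at full strength.** We prove Theorem 1 of Luo et al. (2025), with a smaller constant, directly from its assumptions (Section 4.1).
- **A gap closed.** We give a counterexample to Lemma 3 of the original proof. Our argument shows that the theorem is unaffected (Section 4.2).
- **A by-product.** With different parameters, the same expansion removes the bounded-gradient assumption (Section 4.3). The main proof does not depend on this.

## 2. Related Work

**Methods with signed-power updates.** The update studied here also appears as Powerball (Yuan et al., 2019) and, in stochastic form, as pbSGD (Zhou et al., 2020). Xu & Yang (2026) analyze an $\ell_p$ scheme under an additional assumption that the transformed gradient is a descent direction.

Lu et al. (2026) treat a momentum version under $\ell_p$ smoothness for finite $p$, also using the standard identities (1) below. Their result allows biased oracles, and its noise term decays faster in the batch size than the one considered here. At zero momentum, however, their bound has an extra factor $2^{p/(p-1)}$ on the initial-gap and smoothness terms (their Appendix D.3). It therefore does not give the inequality of Luo et al. (2025).

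**Analyses of normalized steps.** Expanding the inner product around the vector that defines the step is a known device, used for example by Cutkosky & Mehta (2020) for normalized SGD. We also recall it from the analyses of Flynn (2017) and Zhou et al. (2020), though we have not rechecked those proofs.

The closest statement to our key inequality is Lemma 3.1 of Naganuma et al. (2026). For the *unit-norm* steepest direction $v$ of an unbiased estimate $\tilde g$ of $g$, it gives
$$\mathbb E\langle g,v\rangle\ge\|g\|_*-\mathbb E\|\tilde g-g\|_* .$$
The case $p=\infty$ of (4) below is thus already in their work. For finite $p$, the step is $v$ times a random length that depends on the same sample, so their lemma does not apply directly. Our observation is that the expansion and Jensen's inequality work on this unnormalized step as it stands, with no loss in the constants. We use none of these results in our proofs.

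## 3. Preliminaries and Assumptions

Fix $2\le p\le\infty$ and let $p^*=\frac p{p-1}$. For $p=\infty$, read $p^*=1$ and $\frac1{p-1}=0$. The $i$-th coordinate of $x\in\mathbb R^d$ is $x^{(i)}$. At the iterate $\theta_t$, the true gradient is $g_t=\nabla f(\theta_t)$ and its estimate is $\tilde g_t$. The symbol $\mathbb E_t$ denotes expectation given everything sampled before iteration $t$. We write $f_0=f(\theta_0)$ and let $f^*$ be the minimum value of $f$; any finite lower bound serves equally well.

**Assumption 1 (Smoothness in $\ell_p$ norm).** The function $f:\mathbb R^d\to\mathbb R$ is differentiable, and there is $L>0$ such that
$$\big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big|\le\frac L2\|y-x\|_p^2\qquad\text{for all }x,y\in\mathbb R^d.$$

## 4. Simplifying the Analysis of Stochastic Steepest Descent

### 4.1. Proving Convergence of Stochastic $\ell_p$ Descent

The method is Algorithm 3 of Luo et al. (2025), with the mini-batches written out. Define $s:\mathbb R^d\to\mathbb R^d$ by $s_i(x)=\operatorname{sgn}(x^{(i)})\,|x^{(i)}|^{\frac1{p-1}}$, with $s_i(x)=0$ when $x^{(i)}=0$.

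> **Algorithm 1: Stochastic $\ell_p$ Descent**
>
> **input** $p,\eta,f,\theta_0$ and batch sizes $n_0,\dots,n_{T-1}$
>
> **for** $t=0$ **to** $T-1$:
> 1. $\tilde g_t\leftarrow$ the average of $n_t$ stochastic gradients at $\theta_t$, independent given the past
> 2. $\theta_{t+1}\leftarrow\theta_t-\eta\,s(\tilde g_t)$

Since $1+\frac1{p-1}=p^*$, the definition of $s$ gives, for $x\neq0$,
$$\langle x,s(x)\rangle=\|x\|_{p^*}^{p^*},\qquad \|s(x)\|_p=\|x\|_{p^*}^{\frac1{p-1}},\tag{1}$$
while $s(0)=0$. Each stochastic gradient $\tilde g$ sampled at $\theta_t$ satisfies the conditions of Luo et al. (2025).

**Assumption 2 (Unbiased Estimate).** $\mathbb E_t[\tilde g]=g_t$.

**Assumption 3 (Bounded Variance).** $\mathbb E_t|\tilde g^{(i)}-g_t^{(i)}|^2\le\sigma_i^2$ for each $i$. We write $\vec\sigma=(\sigma_1,\dots,\sigma_d)$.

**Assumption 4 (Bounded Gradient).** $\|\tilde g\|_{p^*}\le G$ for a constant $G>0$.

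Averaging preserves Assumptions 2 and 4 and divides the variance bound by $n_t$. Because $\mathbb E|X|\le\sqrt{\mathbb EX^2}$, it follows that
$$\mathbb E_t\|\tilde g_t-g_t\|_1\le\frac{\|\vec\sigma\|_1}{\sqrt{n_t}}.\tag{2}$$

**Theorem 1 (Main).** *Let Assumptions 1 to 4 hold, with $f$ not necessarily convex. For every $\eta>0$, $T\ge1$ and choice of batch sizes, Algorithm 1 satisfies*
$$\mathbb E\left[\frac1T\sum_{t=0}^{T-1}\|g_t\|_{p^*}^{p^*}\right]\le\frac{f_0-f^*}{\eta T}+\frac{L\eta G^{\frac2{p-1}}}2+\frac1T\sum_{t=0}^{T-1}\frac{G^{\frac1{p-1}}\|\vec\sigma\|_1}{\sqrt{n_t}}.\tag{3}$$
*In particular, take $n_t=T$, so that there are $N=T^2$ gradient queries, and $\eta=\big(L^{1/2}G^{\frac1{p-1}}T^{1/2}\big)^{-1}$. Then*
$$\mathbb E\left[\frac1T\sum_{t=0}^{T-1}\|g_t\|_{p^*}^{p^*}\right]\le\frac1{N^{1/4}}\left[L^{\frac12}G^{\frac1{p-1}}\Big(f_0-f^*+\frac12\Big)+G^{\frac1{p-1}}\|\vec\sigma\|_1\right].$$
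*Hence $N=O(\epsilon^{-4})$ queries suffice for an iterate $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{T-1}$ to satisfy $\mathbb E\|\nabla f(\hat\theta)\|_{p^*}^{p^*}\le\epsilon$.*

Luo et al. (2025) state both bounds with $\|\vec\sigma\|_1$ multiplied by $\frac{2p-1}{p-1}\ge2$, so Theorem 1 implies their theorem.

*Proof.* Put $u_t=s(\tilde g_t)$ and $R=G^{\frac1{p-1}}$. By (1) and Assumption 4, $\|u_t\|_\infty\le\|u_t\|_p\le R$. In particular, the iterates up to time $T$ are bounded and all expectations below are finite.

Writing $g_t=\tilde g_t-(\tilde g_t-g_t)$ and using (1), we have
$$\mathbb E_t\langle g_t,u_t\rangle=\underbrace{\mathbb E_t\|\tilde g_t\|_{p^*}^{p^*}}_{A}-\underbrace{\mathbb E_t\langle\tilde g_t-g_t,u_t\rangle}_{B}\ \ge\ \|g_t\|_{p^*}^{p^*}-\frac{R\|\vec\sigma\|_1}{\sqrt{n_t}}.\tag{4}$$
The bound on $A$ is Jensen's inequality, since $\|\cdot\|_{p^*}^{p^*}$ is convex and $\mathbb E_t\tilde g_t=g_t$. The bound on $B$ follows from $\|u_t\|_\infty\le R$ and (2).

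Assumption 1, with $x=\theta_t$ and $y=\theta_t-\eta u_t$, gives
$$\langle g_t,u_t\rangle\le\frac{f(\theta_t)-f(\theta_{t+1})}\eta+\frac{L\eta R^2}2.\tag{5}$$

Take expectations in (4) and (5) and average over $t$. The function values telescope and $f(\theta_T)\ge f^*$, which proves (3). For the stated $n_t$ and $\eta$, the three terms of (3) are $L^{1/2}R(f_0-f^*)$, $\frac12L^{1/2}R$ and $R\|\vec\sigma\|_1$, each divided by $\sqrt T=N^{1/4}$. $\square$

### 4.2. Comparing with the Original Proof

Both proofs use (5) and telescoping. They differ in the lower bound on $\mathbb E_t\langle g_t,s(\tilde g_t)\rangle$.

Luo et al. (2025) replace the *second* argument of this inner product by $s(g_t)$. The resulting error $\langle g_t,s(g_t)-s(\tilde g_t)\rangle$ is split according to whether the signs of $g_t^{(i)}$ and $\tilde g_t^{(i)}$ agree. Their Lemma 2 handles disagreement through Markov's inequality. Their Lemma 3 handles agreement through a Lagrange remainder, a further split into two cases, Cauchy–Schwarz, and an estimate of a negative moment of $\tilde g_t^{(i)}$.

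Inequality (4) replaces the *first* argument by $\tilde g_t$. The map $s$ is then evaluated at only one point, so its behavior near zero plays no role. This one line takes the place of the sign split and both lemmas.

It also closes a gap. The negative-moment estimate applies Jensen's inequality in the wrong direction, and Lemma 3 is false as stated for $3<p<\infty$. Appendix B gives a one-dimensional counterexample.

### 4.3. Removing the Gradient Bound

Assumption 4 served only to bound the step. By (1), the size of the step is already controlled by the quantity $A$ that measures progress. This gives the following variant, proved in Appendix A.

**Theorem 2.** *Let Assumptions 1 to 3 hold and let $\gamma>0$. Run Algorithm 1 with*
$$\eta=\frac{2\gamma^{2-p^*}}{3L},\qquad n_t\ge\frac{9\|\vec\sigma\|_{p^*}^2}{\gamma^2},\qquad T\ge\frac{9L(f_0-f^*)}{2\gamma^2},$$
*where $n_t$ and $T$ are positive integers. Then $\mathbb E\big[\frac1T\sum_{t=0}^{T-1}\|g_t\|_{p^*}^{p^*}\big]\le\gamma^{p^*}$. With $\gamma=\epsilon^{1/p^*}$, accuracy $\epsilon$ is reached in $O(\epsilon^{-4/p^*})$ queries.*

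## 5. Conclusion

The convergence of stochastic $\ell_p$ descent does not require an estimate of the bias of its step. It is enough that the step is bounded and that $x\mapsto\langle x,s(x)\rangle=\|x\|_{p^*}^{p^*}$ is convex. These two facts give the main theorem of Luo et al. (2025), with a better constant, by one argument for all $2\le p\le\infty$.

## A. Proof of Theorem 2

Write $q=p^*\in[1,2]$, $u_t=s(\tilde g_t)$ and $\xi_t=\tilde g_t-g_t$.

We first check integrability. Minimizing the upper bound of Assumption 1 over $y$ gives $\|g_t\|_q^2\le2L(f(\theta_t)-f^*)$. If $\mathbb Ef(\theta_t)<\infty$, then $g_t$ has a finite second moment. So do $\tilde g_t$, by Assumption 3, and $u_t$, by (1). Assumption 1 then gives $\mathbb Ef(\theta_{t+1})<\infty$. By induction, all expectations below are finite.

Let $\bar{\mathbb E}$ denote expectation followed by averaging over $t=0,\dots,T-1$, and set $M=(\bar{\mathbb E}\|\tilde g_t\|_q^q)^{1/q}$. Jensen's inequality gives $\bar{\mathbb E}\|g_t\|_q^q\le M^q$, so it suffices to prove $M\le\gamma$. Suppose that $M>\gamma$.

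The equality in (4), smoothness and telescoping give
$$M^q\le\frac{f_0-f^*}{\eta T}+\bar{\mathbb E}\langle\xi_t,u_t\rangle+\frac{L\eta}2\,\bar{\mathbb E}\|u_t\|_p^2 .$$
Since $q\le2$, we have $\mathbb E\|\xi_t\|_q^q\le\sum_i(\sigma_i/\sqrt{n_t})^q\le(\gamma/3)^q$. By (1) and Hölder's inequality,
$$\bar{\mathbb E}\langle\xi_t,u_t\rangle\le\bar{\mathbb E}\big[\|\xi_t\|_q\|\tilde g_t\|_q^{q-1}\big]\le\frac\gamma3M^{q-1}.$$
Since $2q-2\le q$, (1) and Jensen's inequality give $\bar{\mathbb E}\|u_t\|_p^2\le M^{2q-2}$. Substituting the choices of $\eta$ and $T$ yields
$$M^q\le\frac13\left(\gamma^q+\gamma M^{q-1}+\gamma^{2-q}M^{2q-2}\right)<M^q,$$
a contradiction. $\square$

## B. A Counterexample to the Same-Sign Lemma

For $d=n_t=1$, after cancelling $\eta$, Lemma 3 of Luo et al. (2025) asserts
$$\mathbb E\left[|g_t|\,\Big||g_t|^{\frac1{p-1}}-|\tilde g_t|^{\frac1{p-1}}\Big|\,\mathbb I_{[\operatorname{sgn}g_t=\operatorname{sgn}\tilde g_t]}\right]\le\frac{G^{\frac1{p-1}}\sigma_1}{p-1}.$$

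Fix $0<\delta<1$. Let $f(\theta)=\frac{1+\delta}2\sin\theta$ and $\theta_0=0$, and let $\tilde g=f'(\theta)\pm\frac{1-\delta}2$ with equal probabilities. Assumptions 1 to 4 hold with $L=G=1$ and $\sigma_1=\frac{1-\delta}2$.

At $t=0$, we have $g_0=\frac{1+\delta}2$ and $\tilde g_0$ is uniform on $\{\delta,1\}$. The signs always agree, so the assertion becomes
$$\frac{(1+\delta)\big(1-\delta^{\frac1{p-1}}\big)}4\le\frac{1-\delta}{2(p-1)}.$$
For finite $p$, the two sides tend to $\frac14$ and $\frac1{2(p-1)}$ as $\delta\to0$. The assertion therefore fails for small $\delta$ whenever $3<p<\infty$.

The faulty step is in the second case of the lemma's proof. It uses $\mathbb E[Y^r]\le(\mathbb EY)^r$ for $Y=|\tilde g_t^{(i)}|^2$ and $r=\frac{2-p}{p-1}<0$. The function $y\mapsto y^r$ is convex on $(0,\infty)$, so Jensen's inequality gives the reverse.
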